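\documentclass[letterpaper, 11pt]{article}

\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{enumitem}
\usepackage[sort, numbers, compress]{natbib}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{lemma}{\bfseries Lemma}
\newtheorem{claim}{\bfseries Claim}

\providecommand{\norm}[1]{\left\lVert#1\right\rVert}
\providecommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\def\R{\mathbb{R}}
\def\H{\mathcal{H}}
\def\RC{\mathcal{R}}
\def\eps{\epsilon}

\begin{document}

\title{Byzantine Fault-Tolerant Min-Max Optimization of Convex Costs in $\Theta(\eps^{-(f+2)})$ Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study how many rounds a server needs to minimize the largest cost among $n$ agents, up to $f$ of which are Byzantine. Liu and Vaidya showed that all but $f$ of the non-faulty costs can be brought down to the non-faulty min-max value. Their distributed algorithm guarantees this within error $\eps$ only after sampling $(\Omega(1/\eps))^d$ points in dimension $d$.

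For convex Lipschitz costs, we give a deterministic algorithm with the same guarantee that uses at most $17\cdot18^f\eps^{-(f+2)}$ rounds of subgradient queries, for all $n$ and $d$. It also stops within $O\big(\binom{f+d+1}{f}d\log(1/\eps)\big)$ rounds. For every fixed $f$, both bounds are optimal up to a constant factor, even among randomized algorithms. Thus each Byzantine agent costs exactly one more power of $1/\eps$ in high dimension, and one more power of $d$ at high accuracy. We also give upper and lower bounds for growing $f$, and a variant that uses function values only.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Let agents $1,\dots,n$ hold cost functions $Q_1,\dots,Q_n$ on a region $X\subset\R^d$. An unknown set of at most $f$ agents is Byzantine, and $\H\subseteq[n]$ is the set of the remaining agents. Write $h_r(x)$ for the $r$-th largest of the values $Q_i(x)$, $i\in\H$. Ideally, a trusted server would find a point that attains
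\begin{align}
    v^*=\min_{x\in X}h_1(x)=\min_{x\in X}\max_{i\in\H}Q_i(x).
\end{align}
For example, $x$ may be a model shared by several hospitals and $Q_i(x)$ its loss at hospital $i$. The aim is then to serve the worst-off hospital as well as possible, although some of the reports are fabricated.

\citet{liu2022} introduced this problem and observed that the ideal goal is out of reach in general. They proposed to minimize the $(f+1)$-th largest of all $n$ costs. Their main result (their Claim~1) is that the minimizer $\widehat x$ and the minimum $\widehat v$ satisfy
\begin{align}
    v^*+\eps~\geq~\widehat v~\geq~h_{f+1}(\widehat x)~\geq~\min_{x\in X}h_{f+1}(x)
    \label{eqn:goal}
\end{align}
with $\eps=0$. They also showed that the rank $f+1$ in the middle inequality cannot be lowered.

The difficulty lies in computing such a pair, because the $(f+1)$-th largest of several convex functions is not convex. The exact algorithm in \citep{liu2022} calls a black box for global minimization. The distributed algorithm there divides a hypercube into rectangles, and its error bound (their Claim~5) is the Lipschitz constant times the largest radius of a rectangle. For $1$-Lipschitz costs on a hypercube of radius $1$, a comparison of volumes shows that this bound reaches $\eps$ only after $(3\eps)^{-d}$ points have been sampled. Liu and Vaidya explain why plain gradient descent fails, and they ask for more efficient distributed algorithms.

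For general Lipschitz costs, $(\Omega(1/\eps))^d$ samples are necessary even without faults \citep{nemirovski1983}. We therefore consider convex non-faulty costs. We assume nothing about the faulty agents, and no similarity or redundancy among the costs.

\paragraph{Contributions of this report}
A \emph{round} is one sampled point, at which the agents report values and subgradients.
\begin{itemize}
    \item In Section~\ref{sec:algo} we achieve \eqref{eqn:goal} deterministically in
    \[
        \min\left\{17\cdot 18^f\eps^{-(f+2)},~O\left(\binom{f+d+1}{f}\,d\log\frac1\eps\right)\right\}
    \]
    rounds. The first bound removes the dimension altogether. The second replaces the power of $1/\eps$ by a logarithm. Neither depends on $n$.
    \item In Section~\ref{sec:values} we let the agents send function values only, as in \citep{liu2022}. With randomization, this costs a factor of $d+2$.
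    \item In Section~\ref{sec:lower} we prove lower bounds for randomized algorithms. For fixed $f$, the optimal number of rounds is $\min\{n,d,1/\eps\}^f\min\{d,\eps^{-2}\}$ up to a factor $O(\log(1/\eps))$. It is exactly $\Theta(\eps^{-(f+2)})$ when $n\geq1/\eps$ and $d\geq\eps^{-2}$, and exactly $\Theta(d^{f+1}\log(1/\eps))$ when $d$ is large, $n\geq d$ and $\eps\leq d^{-2}$. We also treat growing $f$, where our bounds leave some gaps.
\end{itemize}

\section{Related work}
\label{sec:related}

Fault-free minimization of a maximum has been studied in centralized \citep{carmon2021,gladin2026} and decentralized \citep{srivastava2013,luo2026} settings. Byzantine optimization mostly concerns sums of costs, as in \citep{su2016}. \citet{adibi2022} tolerate Byzantine agents in a saddle-point problem whose objective is common to all agents. We know of no bounds for \eqref{eqn:goal} in the Byzantine setting beyond those of \citep{liu2022}.

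Closer to our methods is optimization with a few violated constraints. \citet{matousek1995} and \citet{chan2005} solve such problems in low dimension when the constraints are given explicitly. \citet{montejano2011} derive Helly theorems with tolerance from extremal results on hitting sets. Our outer loop alternates between finding conflicts and hitting them. This idea goes back to the theory of diagnosis of \citet{reiter1987} and is known as the implicit hitting set method \citep{chandrasekaran2011}. We bound its length with the skew set-pair inequality \citep{frankl1982,kalai1984}.

Our upper bound in terms of $d$ is a short combination of these tools with Helly's theorem. Dimension-free Helly theorems \citep{adiprasito2020} give conflicts of size $O(\eps^{-2})$, which would lead to $O(\eps^{-(2f+2)})$ rounds for fixed $f$. The optimal exponent comes from the smaller conflicts of Lemma~\ref{lemma:witness}. One part of that lemma uses random sampling in the manner of \citet{haussler1987}, together with the perceptron-based covers of \citet{zhang2002}.

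Fault-free query complexity is classical \citep{nemirovski1983}. Our lower bounds use nested one-dimensional functions of the kind introduced there, and the string-guessing argument of \citet{braun2017}, in which a query exposes two hidden bits on average. Our addition is a way to place many such instances inside one convex function, one for each possible faulty set, so that the server has to solve a constant fraction of them. Section~\ref{sec:values} follows the randomized finite differences of \citet{lee2018}.

\section{A subgradient-based fault-tolerant algorithm and its performance bounds}
\label{sec:algo}

Throughout, $f\geq1$, $n\geq2f+1$ and $0<\eps\leq1/2$. The set $X$ is compact and convex, has non-empty interior, and lies in the Euclidean unit ball. We write $\Pi$ for the projection onto $X$, and we fix a minimizer $x^*$ of $h_1$.

In a round, the server announces a point $x\in X$, and every agent returns a number and a vector of norm at most $1$. A missing or malformed reply is replaced by $(0,0)$. A non-faulty agent $i$ returns $Q_i(x)$ and a vector $s$ such that
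\begin{align}
    Q_i(y)\geq Q_i(x)+\ip{s}{y-x}\quad\text{for all }y\in X.
    \label{eqn:subgradient}
\end{align}
Thus the non-faulty costs are convex and $1$-Lipschitz. For Lipschitz constant $L$ and radius $R$, replace $\eps$ by $\eps/(LR)$ in the round counts. Faulty agents may collude and adapt, and their replies need not come from any function. We count rounds and do not charge for computation at the server.

The \emph{score} of a round is the $(f+1)$-th largest of the $n$ reported numbers. Define
\begin{align}
    k&=\lfloor16/\eps^2\rfloor+1,\qquad T=\min\{k,\lceil3d\ln(8/\eps)\rceil\},\qquad \Lambda=1+\ln\Big(1+\frac{34}{f\eps^2}\Big),\nonumber\\
    m&=\left\lfloor\min\left\{n-f,~d+1,~k,~\frac{6f}{\eps},~\frac{170\Lambda\sqrt f}{\eps}\right\}\right\rfloor.
    \label{eqn:m}
\end{align}
Note that $k\leq17/\eps^2$.

\medskip\noindent\textbf{Fault-tolerant algorithm.}
The algorithm runs in phases. A \emph{phase} has a set $S$ of $f$ suspects and samples at most $T$ points $x_1,x_2,\dots$. At $x_t$, the server picks an agent $i_t$ with the largest reported number outside $S$. If $s_t$ is the vector from that agent, the server records the \emph{cut}
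\[
    u_t(y)=\eps+\ip{s_t}{y-x_t},
\]
and we call $i_t$ its \emph{owner}. The points are chosen by one of two standard rules.
\begin{itemize}
    \item If $T=k$, then $x_1=\Pi(0)$ and $x_{t+1}=\Pi(x_t-\frac\eps4s_t)$.
    \item Otherwise $x_t$ is the centroid of $X_t$, where $X_1=X$ and $X_{t+1}=\{y\in X_t:\ip{s_t}{y-x_t}\leq0\}$. The phase ends early if $s_t=0$.
\end{itemize}

For a given phase and $y\in X$, let $V(y)$ be the set of agents that own a cut which is positive at $y$. A set $W$ of owners in that phase is a \emph{witness set} if
\[
    W\cap V(y)\neq\varnothing\quad\text{for every }y\in X\text{ with }|V(y)|\leq f.
\]
This property depends only on data that the server has recorded.

\begin{algorithm}[h]
    \caption{Witness-based distributed min-max algorithm}
    \label{alg}
    \textbf{Input:} $n$, $f$, $X$, $\eps$. Initially no witness set is stored.
    \begin{enumerate}[nosep, leftmargin=*, label=\textbf{Step \arabic*:}]
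        \item Choose $S\subseteq[n]$ with $|S|=f$ that meets every stored witness set. If there is no such $S$, go to Step 4.
        \item Run a phase with suspects $S$.
        \item Store a witness set of this phase of size at most $m$, and return to Step 1.
        \item Output the smallest score $\widehat v$ of any round, and the point $\widehat x$ of that round.
    \end{enumerate}
\end{algorithm}

\noindent\textbf{Bounds for the algorithm.}
Claim~\ref{claim:upper} is our main upper bound.

\begin{claim}
\label{claim:upper}
For every behavior of the faulty agents, Algorithm~\ref{alg} stops within $\binom{f+m}{f}T$ rounds, and its output satisfies \eqref{eqn:goal}.
\end{claim}

We first prove two lemmas, which show that Step 3 can always be carried out.

\begin{lemma}
\label{lemma:phase}
At the end of a phase, $\max_t u_t(y)>3\eps/4$ for every $y\in X$.
\end{lemma}

\begin{proof}
Let $a_1,\dots,a_k$ be any vectors of norm at most $1$, and put $z_1=\Pi(0)$ and $z_{t+1}=\Pi(z_t-\frac\eps4a_t)$. For $y\in X$ we have $\norm{z_1-y}\leq1$ and
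\[
    \norm{z_{t+1}-y}^2\leq\norm{z_t-y}^2-\frac\eps2\ip{a_t}{z_t-y}+\frac{\eps^2}{16}.
\]
Summing over $t$ gives
\begin{align}
    \frac1k\sum_{t=1}^k\ip{a_t}{z_t-y}\leq\frac{2}{\eps k}+\frac\eps8<\frac\eps4.
    \label{eqn:regret}
\end{align}
With $a_t=s_t$, this proves the lemma for the first rule.

Consider the second rule. If some $s_t=0$, then $u_t\equiv\eps$ and we are done. Otherwise, suppose that some $y\in X$ has $\ip{s_t}{y-x_t}\leq-\eps/4$ for all $t$. Since $X$ has diameter at most $2$, the set $y+\frac\eps8(X-y)$ is contained in $X_{T+1}$. By Gr\"unbaum's theorem \citep{grunbaum1960}, a halfspace whose boundary passes through the centroid of a convex body contains at most a $1-1/e$ fraction of its volume. Hence $(\eps/8)^d\leq(1-1/e)^T<e^{-T/3}$, which contradicts $T\geq3d\ln(8/\eps)$.
\end{proof}

\begin{lemma}
\label{lemma:witness}
Every phase has a witness set of size at most $m$.
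\end{lemma}

\begin{proof}
We treat the five terms of \eqref{eqn:m} in order.

\emph{Sizes $n-f$ and $d+1$.} By Lemma~\ref{lemma:phase}, $V(y)$ is never empty. So the set of all owners is a witness set, and it has at most $n-f$ elements. Equivalently, the convex sets $\{y\in X:i\notin V(y)\}$, one for each owner $i$, have no common point. By Helly's theorem, some $d+1$ or fewer of them have no common point, and the corresponding owners form a witness set.

\emph{Size $k$.} Run the recursion for $z_t$ from Lemma~\ref{lemma:phase}, without any communication. At step $t$, choose a recorded cut $w_t$ with $w_t(z_t)>3\eps/4$, and let $a_t$ be its gradient. The same cut may be chosen more than once. By \eqref{eqn:regret},
\begin{align}
    \frac1k\sum_{t=1}^kw_t(y)>\frac\eps2\quad\text{for all }y\in X.
    \label{eqn:average}
\end{align}
The owners of $w_1,\dots,w_k$ therefore form a witness set.

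\emph{Size $6f/\eps$.} Let $\mu_y(\xi)$ be the fraction of indices $t\in[k]$ with $w_t(y)>\xi$. Every cut is less than $3$ on $X$, so \eqref{eqn:average} gives
\begin{align}
    \int_0^3\mu_y(\xi)\,d\xi>\frac\eps2\quad\text{for all }y\in X.
    \label{eqn:integral}
\end{align}
For $r>0$, let $W_r$ be the set of agents that own $w_t$ for more than $k/r$ indices $t$. Then $|W_r|\leq r$, and
\begin{align}
    |V(y)|\leq f\ \text{ and }\ V(y)\cap W_r=\varnothing\quad\Longrightarrow\quad\mu_y(0)\leq f/r.
    \label{eqn:light}
\end{align}
For $r=6f/\eps$, the conclusion of \eqref{eqn:light} contradicts \eqref{eqn:integral}. So $W_{6f/\eps}$ is a witness set.

\emph{Size $170\Lambda\sqrt f/\eps$.} Let $r=\lceil84\Lambda\sqrt f/\eps\rceil$, and let $J$ be the integer with $f\leq4^J<4f$. For $0\leq j\leq J$, let $Z_j$ consist of all sums of at most $4^j$ vectors of the form $\pm2^{-j}a_t$, with repetitions allowed. Counting multisets gives
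\[
    |Z_j|\leq\binom{2k+4^j}{4^j}\leq e^{\nu_j},\qquad\text{where }\nu_j=4^j\left(1+\ln(1+2k/4^j)\right).
\]

For each $y\in X$ there is a $z\in Z_j$ with $|w_t(z)-w_t(y)|\leq2^{-j}$ for all $t$. To find it, start from $z=0$. As long as some $t$ has $|\ip{a_t}{y-z}|>2^{-j}$, add $\pm2^{-j}a_t$ to $z$, using the sign of that inner product. Each step lowers $\norm{y-z}^2$ by more than $4^{-j}$, so there are at most $4^j$ steps. For this $z$, the set $I(j,z)=\{t:w_t(z)>2^{-j}\}$ satisfies
\begin{align}
    \{t:w_t(y)>2^{1-j}\}\subseteq I(j,z)\subseteq\{t:w_t(y)>0\}.
    \label{eqn:sandwich}
\end{align}

For any $z\in Z_j$, call $I(j,z)$ \emph{large} if $|I(j,z)|/k\geq2\nu_j/r$. Draw $r$ indices from $[k]$ independently and uniformly. The probability that they miss some large set is at most
\[
    \sum_{j=0}^Je^{\nu_j}e^{-2\nu_j}\leq\sum_{j\geq0}e^{-4^j}<1.
\]
Fix a sample that meets all large sets. Let $W$ consist of $W_r$ and the owners of the sampled cuts, so that $|W|\leq2r\leq170\Lambda\sqrt f/\eps$.

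Suppose that $|V(y)|\leq f$ and $V(y)\cap W=\varnothing$. The sample then misses the sets in \eqref{eqn:sandwich}, so $\mu_y(2^{1-j})\leq2\nu_j/r$ for every $j$. Also $\mu_y(0)\leq f/r$ by \eqref{eqn:light}. Since $\nu_j\leq4^j(\Lambda+(J-j)\ln4)$ and $\Lambda\geq1$,
\[
    \sum_{j=0}^J2^{-j}\nu_j\leq2^J(2\Lambda+2\ln4)\leq10\Lambda\sqrt f.
\]
Split $[0,4]$ into $[0,2^{1-J}]$ and the intervals $[2^{1-j},2^{2-j}]$, $0\leq j\leq J$. As $\mu_y$ is non-increasing,
\[
    \int_0^4\mu_y(\xi)\,d\xi\leq2^{1-J}\frac fr+\sum_{j=0}^J2^{1-j}\frac{2\nu_j}{r}\leq\frac{42\Lambda\sqrt f}{r}\leq\frac\eps2.
\]
This contradicts \eqref{eqn:integral}, so $W$ is a witness set.
\end{proof}

\begin{proof}[Proof of Claim~\ref{claim:upper}]
Let $S_a$ and $W_a$ be the suspects and the stored witness set of phase $a$. Suspects own no cuts in their phase, so Steps 1 and 3 give
\[
    |S_a|=f,\qquad|W_a|\leq m,\qquad W_a\cap S_a=\varnothing,\qquad W_a\cap S_b\neq\varnothing\ \text{ for }a<b.
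\]
The skew set-pair inequality \citep{frankl1982,kalai1984} states that a sequence of pairs of sets with these four properties has length at most $\binom{f+m}{f}$. Each phase has at most $T$ rounds, which proves the bound on the number of rounds.

The numbers reported at $\widehat x$ include all the non-faulty values. Hence $\widehat v\geq h_{f+1}(\widehat x)\geq\min_xh_{f+1}(x)$.

Finally, suppose that $\widehat v>v^*+\eps$, so that every score exceeds $v^*+\eps$. A phase ignores only $f$ agents, so in each round the owner $i_t$ reports a number that is at least the score. If $i_t$ is non-faulty, then \eqref{eqn:subgradient} gives
\begin{align}
    u_t(x^*)\leq\eps+Q_{i_t}(x^*)-Q_{i_t}(x_t)<\eps+v^*-(v^*+\eps)=0.
    \label{eqn:honest}
\end{align}
Thus in every phase $V(x^*)$ contains only faulty agents, and in particular $|V(x^*)|\leq f$. It follows that every stored witness set contains a faulty agent. Any set of $f$ agents that includes all the faulty ones is then always a valid choice in Step 1. So the algorithm never stops, which contradicts the first part of the proof.
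\end{proof}

\noindent\textbf{Observation 1.}
From $m\leq6f/\eps$ we get $\binom{f+m}{f}\leq(e(1+6/\eps))^f\leq(18/\eps)^f$. Together with $T\leq17/\eps^2$, this gives the bound $17\cdot18^f\eps^{-(f+2)}$. The other bound in Section~\ref{sec:intro} follows from $m\leq d+1$. Since also $m\leq k$, the number of rounds is polynomial in $f$ whenever $d$ or $\eps$ is fixed.

\medskip\noindent\textbf{Observation 2.}
Convexity of the costs is used only in \eqref{eqn:honest}. The round bound and the inequality $\widehat v\geq h_{f+1}(\widehat x)$ hold for arbitrary costs. On a hypercube, a server that is unsure of convexity can alternate between Algorithm~\ref{alg} and the distributed algorithm of \citep{liu2022}, and keep the smallest score. It then has the guarantees of both, with at most twice the number of rounds.

\section{A fault-tolerant algorithm using function values only}
\label{sec:values}

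The agents in \citep{liu2022} send no subgradients. Our algorithm can be adapted to that restriction.

\begin{claim}
\label{claim:values}
Suppose that the non-faulty costs are convex and $1$-Lipschitz on $X$, and that the agents report exact function values only. For every $\delta>0$, a randomized algorithm samples at most $(d+2)\binom{f+m}{f}T$ points of $X$ and, with probability at least $1-\delta$, achieves \eqref{eqn:goal} with $2\eps$ in place of $\eps$.
\end{claim}

\begin{proof}
We simulate a round at $x$ as follows. Take a closed axis-parallel cube, of side $b$ say, that lies in the interior of $X$ and within distance $\eps/4$ of $x$. Draw $z$ uniformly from it. Let $\eta>0$ be small enough that the translates of the cube by $\eta e_1,\dots,\eta e_d$ are also in the interior of $X$. Request the values at $x$, $z$ and $z+\eta e_1,\dots,z+\eta e_d$. For each agent, let $s$ be the projection onto the unit ball of its vector of difference quotients at $z$.

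Let $Q$ be a non-faulty cost. It is almost surely differentiable at $z$ and at each $z+\eta e_j$, and convexity gives
\[
    0\leq\frac{Q(z+\eta e_j)-Q(z)}{\eta}-\partial_jQ(z)\leq\partial_jQ(z+\eta e_j)-\partial_jQ(z).
\]
Since $|\partial_jQ|\leq1$, integration along coordinate $j$ shows that the right side has expectation at most $2\eta/b$. By Markov's inequality, $\norm{s-\nabla Q(z)}\leq\eps/4$ except with probability $8d\eta/(b\eps)$. When this holds, every $y\in X$ satisfies
\[
    Q(y)\geq Q(z)+\ip{\nabla Q(z)}{y-z}\geq Q(x)+\ip{\nabla Q(z)}{y-x}-\frac\eps2\geq Q(x)+\ip{s}{y-x}-\eps.
\]
In each round, choose $\eta$ so that the exceptional probability is at most $\delta/\big(n\binom{f+m}{f}T\big)$. With probability at least $1-\delta$, all simulated non-faulty replies then satisfy \eqref{eqn:subgradient} up to an additive $\eps$. If in addition every score exceeds $v^*+2\eps$, we again have $u_t(x^*)<0$ for all non-faulty owners. The rest of the proof of Claim~\ref{claim:upper} is unchanged.
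\end{proof}

\section{Difficulty in reducing the number of rounds}
\label{sec:lower}

We return to the model of Section~\ref{sec:algo}, and take $X$ to be the unit ball. Let $\RC=\RC(n,f,d,\eps)$ be the smallest $q$ with the following property: some randomized algorithm uses at most $q$ rounds and, on every instance, outputs with probability at least $2/3$ a point $\widehat x\in X$ such that
\begin{align}
    h_{f+1}(\widehat x)\leq v^*+\eps.
    \label{eqn:weak}
\end{align}
This asks for less than \eqref{eqn:goal}, since no value $\widehat v$ is required. Write $d'=\min\{d,\eps^{-2}\}$, and note that $T=O(d'\log(1/\eps))$.

\begin{claim}
\label{claim:lower}
The following bounds hold, and Algorithm~\ref{alg} attains each upper bound.
\begin{enumerate}[label=(\alph*)]
    \item Fix $f$ and $\theta\in(0,1)$, and let $\kappa=\min\{n,d,1/\eps\}$ exceed a constant that depends only on $f$. Then $\RC=\Omega(\kappa^fd')$ and $\RC=O(\kappa^fT)$. If $d\geq\eps^{-2}$ or $d\leq\eps^{-\theta}$, then
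    \[
        \RC=\Theta(\kappa^fT).
    \]
    \item There are absolute constants $c_1,C_1,K_0>0$ such that, for all $f$, if $K=\min\{n/f,\,d/f,\,1/(\eps\sqrt f)\}$ is at least $K_0$, then
    \[
        \left(\frac{c_1K}{\ln K}\right)^fd'\leq\RC\leq(C_1K\ln K)^f\,T.
    \]
    \item For all $f$, if $d\geq2$, $n\geq d(f+1)$ and $\eps\leq(72f^2d)^{-4}$, then
    \[
        \frac1{96}\binom{f+d-2}{f}\log_2\frac1\eps-1\leq\RC\leq\binom{f+d+1}{f}\left\lceil3d\ln\frac8\eps\right\rceil.
    \]
\end{enumerate}
\end{claim}

In (b), both bases are $K^{1+o(1)}$ as $K\to\infty$, uniformly in $f$. In (c), the two binomial coefficients differ by a factor of at most $(1+f/(d-1))^3$. In all our hard instances, the faulty agents answer consistently with affine functions.

\subsection{Hiding many instances in one cost function}

A \emph{frame} in $\R^N$ consists of:
\begin{itemize}[nosep]
    \item $\sigma$ functions of the form $p\mapsto p_i-\tau$ with $\tau\geq0$, called \emph{selectors};
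    \item points $p^1,\dots,p^M$ of norm at most $1/2$;
    \item convex $1$-Lipschitz functions $\rho_1,\dots,\rho_M$ on $\R^N$, and numbers $\Gamma>0$ and $A\geq0$.
\end{itemize}
We require three properties.
\begin{enumerate}[label=(F\arabic*)]
    \item At each $p^c$, at most $f$ selectors are positive.
    \item For all $c$ we have $\rho_c(0)\leq A$ and $\rho_c(p^c)\leq0$. For all $b\neq c$ we have $\rho_b(p^c)\leq-\Gamma$.
    \item If $t\geq0$ and at most $f$ selectors exceed $t$ at $p$, then $\max_c\rho_c(p)\geq-t$.
\end{enumerate}

\begin{lemma}
\label{lemma:frame}
Given a frame and integers $D,\ell\geq1$, put $\gamma=3\eps\cdot16^{\ell-1}$ and $\alpha=4\gamma/\Gamma$. Suppose that
\[
    n\geq\sigma+f+1,\qquad d\geq N+D,\qquad8\gamma\sqrt D\leq1,\qquad\alpha(2\gamma+\alpha A)\leq\eps.
\]
Then $\RC+1\geq MD\ell/6$.
\end{lemma}

\begin{proof}
\emph{The functions.} Write $x=(p,y)$ with $p\in\R^N$ and $y\in\R^D$, ignoring any further coordinates. Draw independent uniform signs $\beta_{c,j,r}\in\{\pm1\}$ for $c\in[M]$, $j\in[D]$ and $0\leq r<\ell$. Set
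\[
    z_{c,j,0}=0,\qquad z_{c,j,r+1}=z_{c,j,r}-4\gamma\,4^{-r}\beta_{c,j,r}.
\]
Define \emph{pieces} $\phi$, \emph{cones} $\psi$ and \emph{floors} $\chi$ by
\begin{align*}
    \phi_{c,j,r}(x)&=\alpha\rho_c(p)+\gamma16^{-r}+\tfrac12\,4^{-r}\beta_{c,j,r}\,(y_j-z_{c,j,r}),\\
    \psi_{c,j,r}(x)&=\alpha\rho_c(p)+\gamma16^{-r}+\tfrac12\,4^{-r}\,|y_j-z_{c,j,r}|,\\
    \chi_c(x)&=\alpha\rho_c(p)+3\eps.
\end{align*}
The triangle inequality gives $\psi_{c,j,r+1}-\psi_{c,j,r}\leq\gamma16^{-r}(\frac1{16}+\frac12-1)<0$. Also $3\eps\leq\gamma16^{-r}$ for $r<\ell$. Therefore
\begin{align}
    \phi_{c,j,r'}\leq\psi_{c,j,r}\quad\text{and}\quad\chi_c\leq\psi_{c,j,r}\qquad\text{for }0\leq r\leq r'<\ell.
    \label{eqn:dominate}
\end{align}

Let $F_0$ be the maximum of all pieces and all floors. For $c\in[M]$, let $F_c$ be the same maximum without the floor $\chi_c$. Order the pieces lexicographically by $(c,j,r)$, and put the floors after them. An agent that holds $F_0$ or $F_c$ returns a subgradient of the first term that attains the maximum, using a fixed choice of subgradients for $\rho_1,\dots,\rho_M$. These functions are convex. The returned vectors have norm at most $1$, because $\alpha\leq\eps/(2\gamma)\leq1/6$.

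In the executions below, $\sigma$ agents hold the selectors. The other agents, at least $f+1$ in number, hold one common function. Every agent answers according to the function it holds.

\emph{Execution $E_0$.} The common function is $F_0$, and no agent is faulty. At the origin the selectors are non-positive, and $F_0(0)\leq\gamma+\alpha A$ by \eqref{eqn:dominate}. So $v^*+\eps\leq2\gamma+\alpha A$. If the output satisfies \eqref{eqn:weak}, then at most $f$ selectors exceed $2\gamma+\alpha A$ at $\widehat x$. By (F3),
\begin{align}
    F_0(\widehat x)\geq\max_c\chi_c(\widehat x)\geq3\eps-\alpha(2\gamma+\alpha A)\geq2\eps.
    \label{eqn:E0}
\end{align}

\emph{Execution $E_c$.} The common function is $F_c$. The faulty agents are those whose selectors are positive at $p^c$, and by (F1) there are at most $f$ of them. Let $x^c=(p^c,y^c)$ with $y^c_j=z_{c,j,\ell}$. Then $|y^c_j|\leq16\gamma/3$, so $\norm{x^c}^2\leq\frac14+\frac49$ and $x^c\in X$. We have
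\[
    \beta_{c,j,r}(y^c_j-z_{c,j,r})\leq-4\gamma\,4^{-r}\left(1-\tfrac13\right),
\]
so $\phi_{c,j,r}(x^c)\leq\gamma16^{-r}(1-\frac43)<0$. For $b\neq c$, by \eqref{eqn:dominate} with $r=0$ and by (F2), every piece and floor with index $b$ is at most $-\alpha\Gamma+\gamma+8\gamma/3<0$ at $x^c$. Hence $v^*\leq0$. Since at least $f+1$ non-faulty agents hold $F_c$, an output that satisfies \eqref{eqn:weak} has
\begin{align}
    F_c(\widehat x)\leq\eps.
    \label{eqn:Ec}
\end{align}

\emph{Exposing the signs.} Run an algorithm with at most $q$ rounds in $E_0$, and treat its output as one more query. We answer the queries by exposing signs only as needed, in increasing order of $r$ for each $(c,j)$. Call $c$ \emph{exhausted} once all its $D\ell$ signs are exposed. Maintain a \emph{pool} that consists of:
\begin{itemize}[nosep]
    \item the pieces whose signs are exposed;
    \item the floors of the exhausted indices;
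    \item for each $(c,j)$ with an unexposed sign, the cone $\psi_{c,j,r}$ for the first unexposed $r$. It takes the position of $\phi_{c,j,r}$ in the order.
\end{itemize}
The pool is determined by the exposed signs. By \eqref{eqn:dominate}, each term of $F_0$ outside the pool is bounded above by a cone in the pool that comes no later in the order.

At a query $x$, look at the first member of the pool with the largest value. If it is not a cone, then it is also the first maximal term of $F_0$, and it determines the reply. If it is a cone $\psi_{c,j,r}$, expose $\beta_{c,j,r}$, update the pool, and repeat.

Given the coins of the algorithm and everything exposed so far, the newly exposed sign is uniform. So $\phi_{c,j,r}(x)=\psi_{c,j,r}(x)$ with conditional probability at least $1/2$. In that event, \eqref{eqn:dominate} shows that $\phi_{c,j,r}$ is the first maximal member of the new pool, and the query is answered. A query therefore exposes at most two signs in expectation, and
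\begin{align}
    \sum_{c=1}^M\Pr[c\text{ is exhausted at the end}]\leq\frac{2(q+1)}{D\ell}.
    \label{eqn:exhaust}
\end{align}

\emph{Comparing the executions.} Run $E_0$ and $E_c$ with the same signs and coins. If $c$ is not exhausted in $E_0$, then $\chi_c$ is never the first maximal term at a query. The two executions then have the same replies and the same output $\widehat x$, and $F_0(\widehat x)=F_c(\widehat x)$. By \eqref{eqn:E0} and \eqref{eqn:Ec}, the algorithm fails in at least one of them. Each failure has probability at most $1/3$, so $c$ is exhausted with probability at least $1/3$. Now \eqref{eqn:exhaust} gives $M/3\leq2(q+1)/(D\ell)$.
\end{proof}

\subsection{Optimality}

\begin{proof}[Proof of Claim~\ref{claim:lower}]
\emph{Upper bounds.} These follow from Claim~\ref{claim:upper} and $\binom{f+m}{f}\leq(e(1+m/f))^f$. For (a), use $m\leq6f\kappa$. For (b), we have $m/f\leq2K$ if $K$ equals $n/f$ or $d/f$, and $m/f\leq170K(1+\ln(1+34K^2))$ otherwise. For (c), use $m\leq d+1$ directly in Claim~\ref{claim:upper}.

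\emph{A frame from subsets.} The quantity $|b\setminus c|$ is a metric on the $f$-element subsets of $[N]$. Let $\mathcal C$ be a family of $M$ such subsets with pairwise distances at least $\Delta\geq1$. For each $f$-element set $U\subseteq[N]$, let $\pi(U)$ be a nearest member of $\mathcal C$. Take the $N$ selectors $p\mapsto p_i$, and for $c\in\mathcal C$ put
\[
    p^c=\frac{\mathbf 1_c}{2\sqrt f},\qquad\rho_c(p)=\max_{U:\,\pi(U)=c}\Big(-\frac1N\sum_{i\notin U}p_i\Big).
\]
Each $\rho_c$ is convex and $1$-Lipschitz, and (F1) is clear. If $\pi(U)\neq c$, the triangle inequality gives $|c\setminus U|\geq\Delta/2$. So (F2) holds with $A=0$ and $\Gamma=\Delta/(4N\sqrt f)$. For (F3), choose a set $U$ that contains every $i$ with $p_i>t$. Lemma~\ref{lemma:frame} thus gives $\RC+1\geq MD\ell/6$ whenever
\begin{align}
    N\leq n-f-1,\quad N+D\leq d,\quad576\cdot256^{\ell-1}\eps^2D\leq1,\quad288\cdot256^{\ell-1}\eps N\sqrt f\leq\Delta.
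    \label{eqn:conditions}
\end{align}
In both (a) and (b) we take $D=\lfloor d'/576\rfloor$, which is $\Omega(d')$ under their hypotheses. We will also have $N\leq\min\{n,d\}/288$, so the first two conditions hold.

\emph{Part (a).} Let $N=\lfloor\kappa/(288\sqrt f)\rfloor$ and $\Delta=1$, and let $\mathcal C$ contain all $f$-element subsets. Then $M\geq(N/f)^f=\Omega(\kappa^f)$. The last two conditions in \eqref{eqn:conditions} hold if
\[
    256^{\ell-1}\max\{\eps^2d',\,\eps\kappa\}\leq1.
\]
We may always take $\ell=1$. This gives $\RC=\Omega(\kappa^fd')$, which is $\Omega(\kappa^fT)$ when $d\geq\eps^{-2}$. If $d\leq\eps^{-\theta}$, the maximum above is at most $\eps^{1-\theta}$. We may then take $\ell=1+\lfloor(1-\theta)\log_{256}(1/\eps)\rfloor$, which gives $\RC=\Omega(\kappa^fd\log(1/\eps))=\Omega(\kappa^fT)$.

\emph{Part (b).} Let $a=\lfloor K/(288\ln K)\rfloor$, $N=af$, $\Delta=\lceil f/\ln K\rceil$ and $\ell=1$. Since $\eps\sqrt f\leq1/K$, we have $288\eps N\sqrt f\leq f/\ln K$, so \eqref{eqn:conditions} holds. Split $[N]$ into $f$ blocks of size $a$, and choose $\mathcal C$ greedily among the $a^f$ sets with one element in each block. As in the Gilbert--Varshamov argument, each choice excludes at most $2^fa^{\Delta-1}\leq(2e)^f$ sets. Hence $M\geq(a/(2e))^f$, which proves the bound for suitable $c_1$ and $K_0$.

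\emph{Part (c).} We use a second frame, with $N=d-1$. Let $\tau(t)=(2ft+t^2)/(6f^2)$. This function is increasing on $[0,f]$, where it satisfies $0\leq\tau(t)\leq t/(2f)$. The selectors are $p_i-\tau(r)$ for $i\in[N]$ and $r=0,\dots,f$, so $\sigma+f+1=d(f+1)\leq n$. The indices are the vectors $c$ of $N$ non-negative integers with sum $f$, so $M=\binom{f+d-2}{f}$. Put
\[
    p^c=(\tau(c_1),\dots,\tau(c_N)),\qquad\rho_c(p)=-\frac1N\sum_{i=1}^N\frac{f}{f+c_i}\,\big(p_i-\tau(c_i)\big).
\]
Each $\rho_c$ is affine and $1$-Lipschitz. Since $\sum_i\tau(c_i)\leq1/2$, we have $\norm{p^c}\leq1/2$ and $\rho_c(0)\leq1/2$. Exactly $f$ selectors are positive at $p^c$, and $\rho_c(p^c)=0$. For $b\neq c$, we have $\sum_i(c_i-b_i)=0$ and $\sum_i(c_i-b_i)^2\geq2$, so
\[
    \rho_b(p^c)=-\frac1{6fN}\sum_{i=1}^N\left(2(c_i-b_i)+\frac{(c_i-b_i)^2}{f+b_i}\right)\leq-\frac1{6f^2N}.
\]
Thus (F1) and (F2) hold with $A=1/2$ and $\Gamma=1/(6f^2d)$.

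For (F3), let $b_i$ be the number of selectors on coordinate $i$ that exceed $t$ at $p$, and suppose that $\sum_ib_i\leq f$. Then $p_i-\tau(b_i)\leq t$ for every $i$. Any index $c$ with $c_i\geq b_i$ for all $i$ therefore has $\rho_c(p)\geq-t$.

Apply Lemma~\ref{lemma:frame} with $D=1$ and $\ell=1+\lfloor\frac1{16}\log_2(1/\eps)\rfloor$. By the hypothesis on $\eps$, we have $\gamma\leq3\eps^{3/4}\leq\Gamma\sqrt\eps/4$. Hence $8\gamma\leq1$ and
\[
    \alpha(2\gamma+\alpha A)=\frac{8\gamma^2}{\Gamma}+\frac{8\gamma^2}{\Gamma^2}\leq\frac{16\gamma^2}{\Gamma^2}\leq\eps.
\]
The lemma gives $\RC+1\geq M\log_2(1/\eps)/96$.
\end{proof}

\section{Summary}

In this paper, we showed that for convex costs the guarantee of Liu and Vaidya can be reached within error $\eps$ without a dense search of the domain. For a fixed number $f$ of Byzantine agents, the optimal number of rounds is $\Theta(\eps^{-(f+2)})$ in high dimension and $\Theta(d^{f+1}\log(1/\eps))$ at high accuracy, provided that there are enough agents. A deterministic algorithm attains both rates, and a randomized variant needs only function values.

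Some gaps remain. For fixed $f$, our bounds differ by up to a factor $\log(1/\eps)$ when $d$ lies between about $\eps^{-1}$ and $\eps^{-2}$. For growing $f$, the bases in Claim~\ref{claim:lower}(b) differ by a factor $O(\log^2K)$. Our lower bounds concern value and subgradient queries, and do not cover protocols with arbitrary messages.

\end{document}
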